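\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Nbb}{\mathbb N}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\ab}{\mathbf a}
\newcommand{\cb}{\mathbf c}
\newcommand{\db}{\mathbf d}
\newcommand{\eb}{\mathbf e}
\newcommand{\fb}{\mathbf f}
\newcommand{\gb}{\mathbf g}
\newcommand{\rb}{\mathbf r}
\newcommand{\sbf}{\mathbf s}
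\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\wb}{\mathbf w}
\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\zb}{\mathbf z}
\newcommand{\oneb}{\mathbf 1}
\newcommand{\zerob}{\mathbf 0}
\newcommand{\xib}{\boldsymbol\xi}
\newcommand{\Jopt}{J_{\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Global Optimality Bounds for the MKL-$L_{0/1}$-SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far a proximal stationary (P-stationary) point of the multiple-kernel Support Vector Machine with the $(0,1)$ loss can be from global optimality. Zhu and Shi proved that such a point is a local minimizer. We show that, once it beats the constant classifiers, it is also a \emph{global} minimizer up to an explicit factor $\Gamma(\eta)\sim\frac12\eta^{3/2}$. Here $\eta$ is essentially the largest kernel eigenvalue $\Lambda$ divided by the proximal parameter. The factor is the exact worst case for every $\eta>0$. We then give a randomized algorithm which solves polynomially many convex programs and stops at a P-stationary point with expected approximation ratio $(1+\eps)\sqrt{C\Lambda/8}+O_\eps(1)$, where $C$ is the regularization parameter. The leading constant is optimal: achieving the ratio $\sqrt{C\Lambda/8}$ is NP-hard. Both upper bounds allow singular kernel matrices.
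\end{abstract}

\section{Introduction}

The support vector machine (SVM) of \citet{cortes1995} learns a decision function $f+b$ from a data set $\{(\xb_i,y_i): i\in\Nbb_m\}$ with labels $y_i=\pm1$, where $f$ lies in a reproducing kernel Hilbert space (RKHS). Its most literal form charges a fixed price for every sample that fails the margin condition $y_i(f(\xb_i)+b)\ge1$. This is the $(0,1)$ loss, and the resulting model is called the $L_{0/1}$-SVM. In Multiple Kernel Learning (MKL), the kernel is a convex combination of given kernels $\kappa_1,\dots,\kappa_L$ whose weights are learned as well \citep{rakotomamonjy2008}. \citet{zhu2023} joined the two models in the problem
\begin{equation}\label{eq:functional}
\min_{f_\ell\in\mathbb H_\ell,\ \db\in\Delta,\ b\in\Rbb}\quad
\frac12\sum_\ell\frac{\|f_\ell\|_{\mathbb H_\ell}^2}{d_\ell}
+C\sum_i H\Big(1-y_i\Big(\sum_\ell f_\ell(\xb_i)+b\Big)\Big),
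\end{equation}
where $\mathbb H_\ell$ is the RKHS of $\kappa_\ell$, $\Delta$ is the standard simplex in $\Rbb^L$, $C>0$, and $H(t)$ equals $1$ for $t>0$ and $0$ otherwise.

The optimality theory of such problems rests on \emph{P-stationary points}, which \citet{wang2022} defined for the linear $L_{0/1}$-SVM through a proximal operator with a parameter $\gamma>0$. The main theorem of \citet[Section~3.2]{zhu2023} assumes that all the kernel matrices are positive definite, with smallest eigenvalue $C_1$, and makes two assertions: (1) a global minimizer of \eqref{eq:functional} is P-stationary for $0<\gamma<C_1$, and (2) a P-stationary point is a local minimizer. The journal version \citep{zhu2026} adds a convergence analysis of their ADMM solver under technical assumptions. For one kernel, \citet{lin2023} proved that P-stationary points, KKT points and local minimizers coincide. In the linear case, \citet{zhang2026a} identified the local minimizers with the hard-margin SVMs of separable subsets of the data. There can be exponentially many of those, so local optimality says little about the objective value. A global statement is known for $(0,1)$-loss problems with a strongly convex smooth part, where P-stationarity with a large $\gamma$ implies global optimality \citep{zhou2021}. The regularizer of \eqref{eq:functional}, however, is not strongly convex.

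Global guarantees have been studied for neighboring problems. In sparse regression they are expressed through a condition number \citep{jain2014,lin2026}. In agnostic learning of halfspaces they compare the classification error with the best margin error \citep{daniely2014,diakonikolas2019}. For the $L_{0/1}$-SVM itself, \citet{cepeda2024} derived a semidefinite relaxation and evaluated it numerically. We know of no earlier approximation ratio for the P-stationary points of \eqref{eq:functional}, and of no approximation threshold for its objective.

We make three contributions. The first and main one upgrades assertion (2) from local to global. Every P-stationary point that beats the constant classifiers is optimal up to an explicit factor (Theorem~\ref{thm:main}), and this factor is the exact worst case (Theorem~\ref{thm:sharp}). A modest enlargement of the range in assertion (1) comes along the way. The second is an algorithm which terminates finitely at a P-stationary point and whose approximation ratio is asymptotically $\sqrt{C\Lambda/8}$ (Theorem~\ref{thm:alg}), however ill-conditioned the kernels are. The third is a matching NP-hardness result, with the same constant (Theorem~\ref{thm:hard}).

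Section~\ref{sec:prob} sets up the problem and its convex subproblems. Section~\ref{sec:opt} contains the optimality theory, and Section~\ref{sec:alg} the algorithm. The hardness result is proved in Section~\ref{sec:hard}, and Section~\ref{sec:concl} concludes.

\subsection*{Notation}

We put $\Nbb_m:=\{1,\dots,m\}$. The index $i$ runs over $\Nbb_m$ and $\ell$ over $\Nbb_L$. The positive part $\ub_+$ is taken componentwise, so $\|\ub_+\|_0$ counts the positive entries of $\ub$. The symbols $\|\cdot\|$, $\eb_i$ and $\oneb$ stand for the Euclidean norm, the $i$-th unit vector and the all-ones vector. We write $D_\yb:=\diag(\yb)$, and $P:=I-\oneb\oneb^\top/m$ for the centering matrix. The standard normal distribution function is $\Phi$.

\section{Problem Formulation}\label{sec:prob}

We first state the problem in finite dimensions and record some elementary estimates. Then we treat the convex problems obtained by prescribing which samples must satisfy the margin condition.

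\subsection{The MKL-$L_{0/1}$-SVM Problem}

Let $K_\ell\succeq0$ be the kernel matrix of $\kappa_\ell$, and let $\Kcal(\db):=\sum_\ell d_\ell K_\ell$. For a point $\zb=(\wb,\db,b)\in\Rbb^m\times\Delta\times\Rbb$, define
\[
\gb(\zb):=\Kcal(\db)\wb+b\oneb,\qquad \ub(\zb):=\oneb-D_\yb\gb(\zb),\qquad R(\zb):=\tfrac12\wb^\top\Kcal(\db)\wb .
\]
By the representer theorem, \eqref{eq:functional} reduces to
\begin{equation}\label{eq:problem}
\Jopt:=\inf_{\zb}J(\zb),\qquad J(\zb):=R(\zb)+C\|\ub(\zb)_+\|_0,
\end{equation}
see \citet[Section~3.1]{zhu2023}. We call sample $i$ a \emph{violator} if $u_i(\zb)>0$. Let $m_0\ge1$ be the size of the smaller class. The best constant classifier has the objective value $Cm_0$.

Three constants of the kernels will be used:
\begin{gather*}
\Lambda:=\max_\ell\lambda_{\max}(PK_\ell P),\qquad
C_1:=\min_{\db\in\Delta}\lambda_{\min}(\Kcal(\db)),\\
C_2:=\min\{\vb^\top K_\ell\vb:\ \ell\in\Nbb_L,\ \oneb^\top\vb=0,\ \|\vb\|_\infty=1\}.
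\end{gather*}
We assume $\Lambda>0$, since otherwise all classifiers are constant on the data. Both $C_1$ and $C_2$ may vanish. The vectors in the definition of $C_2$ satisfy $\|\vb\|^2\ge1+\frac1{m-1}$, so
\begin{equation}\label{eq:C2}
C_2\ge\tfrac{m}{m-1}\,C_1 .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\gb,\ub,R$ belong to a point with $k$ violators, and let $\bar g:=\oneb^\top\gb/m$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\|P\gb\|^2\le2\Lambda R$;
\item $(m_0-k)(1+|\bar g|)^2\le2\Lambda R$;
\item if $k\le(1-\delta)m_0$ with $\delta>0$, then $\|\ub_+\|^2\le2\Lambda R/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\|P\gb\|^2=(P\gb)^\top\Kcal(\db)\wb\le\sqrt\Lambda\,\|P\gb\|\sqrt{2R}$. If $\bar g\ge0$, at least $m_0-k$ samples have $g_i\le-1$, and (a) gives (b). The case $\bar g<0$ is symmetric.

For (c), let $S$ be one of the two classes. On $S$ we have $|u_i-u_j|=|g_i-g_j|$. Keeping only the pairs formed by a violator and a non-violator, we get
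\[
\sum_{i\in S}(g_i-\bar g)^2\ge\frac1{|S|}\sum_{\{i,j\}\subset S}(u_i-u_j)^2
\ge\frac{|S|-k}{|S|}\sum_{i\in S}(u_i)_+^2\ge\delta\sum_{i\in S}(u_i)_+^2 .
\]
Add over the two classes and apply (a).
\end{proof}

A point without violators has $\|P\gb\|^2\ge2$. Hence part (a) yields
\begin{equation}\label{eq:positive}
\Jopt\ge\min\{C,1/\Lambda\}>0 .
\end{equation}

The regularizer has a well-known hidden convexity. By the Schur complement, there is a $\wb$ with $\Kcal(\db)\wb=\fb$ and $\frac12\wb^\top\Kcal(\db)\wb\le r$ if and only if
\begin{equation}\label{eq:lmi}
\begin{bmatrix}\Kcal(\db)&\fb\\ \fb^\top&2r\end{bmatrix}\succeq0 .
\end{equation}
Thus minimizing $R$ plus a convex function of $\gb$ is a convex program in $(\fb,\db,b,r)$. Moreover, averaging two inequalities \eqref{eq:lmi} and rescaling shows that for any points $\zb,\zb'$ and any $s>0$ there is a point $\hat\zb$ with
\begin{equation}\label{eq:sum}
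\gb(\hat\zb)=s\,(\gb(\zb)+\gb(\zb')),\qquad R(\hat\zb)\le2s^2(R(\zb)+R(\zb')).
\end{equation}

\subsection{Hard-Margin Subproblems}

For $T\subset\Nbb_m$, consider the convex problem
\begin{equation}\label{eq:hard}
h(T):=\inf\{R(\zb): u_i(\zb)\le0\ \text{for all}\ i\in T\}\in[0,\infty].
\end{equation}
Put $q_\db(\ab):=\frac12(D_\yb\ab)^\top\Kcal(\db)D_\yb\ab$ and $q(\ab):=\max_{\db\in\Delta}q_\db(\ab)$. If $\yb^\top\ab=0$, then $\ab^\top(\oneb-\ub(\zb))=(D_\yb\ab)^\top\Kcal(\db)\wb$ for every $\zb$. This gives
\begin{gather}
\ab^\top(\oneb-\ub(\zb))\le2\sqrt{R(\zb)q(\ab)},\label{eq:cs}\\
R(\zb)+q(\ab)-\ab^\top(\oneb-\ub(\zb))=\tfrac12\|\Kcal(\db)^{1/2}(\wb-D_\yb\ab)\|^2+q(\ab)-q_\db(\ab).\label{eq:gap}
\end{gather}
The next lemma is standard MKL duality. We prove it because our matrices may be singular.

\begin{lemma}\label{lem:dual}
If $h(T)<\infty$, then \eqref{eq:hard} has a minimizer. For every minimizer $\zb$ there is a vector $\ab\ge\zerob$, vanishing outside $T$, such that $a_iu_i(\zb)=0$ for all $i$ and
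\begin{equation}\label{eq:kkt}
\yb^\top\ab=0,\qquad \Kcal(\db)(\wb-D_\yb\ab)=\zerob,\qquad R(\zb)=q(\ab).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the cone of all $\ab\ge\zerob$ that vanish outside $T$ and satisfy $\yb^\top\ab=0$. For fixed $\db$, \eqref{eq:hard} is a convex quadratic program. Its value is $\sup_{\mathcal D}[\oneb^\top\ab-q_\db(\ab)]$, and it has a minimizer when this value is finite. The value is lower semicontinuous in $\db\in\Delta$, so \eqref{eq:hard} has a minimizer. The minimax theorem \citep{sion1958} gives $h(T)=\sup_{\mathcal D}[\oneb^\top\ab-q(\ab)]$.

Let $\zb$ be any minimizer. In the last supremum only vectors with $q(\ab)\le\oneb^\top\ab$ matter, and \eqref{eq:cs} gives $\oneb^\top\ab\le2\sqrt{h(T)q(\ab)}$ on $\mathcal D$. So $q(\ab)\le\oneb^\top\ab\le4h(T)$ for these vectors. The dual objective is a continuous function of $(\oneb^\top\ab,K_1^{1/2}D_\yb\ab,\dots,K_L^{1/2}D_\yb\ab)$. This tuple ranges over a closed polyhedral cone and has just been bounded. Hence the supremum is attained at some $\ab$.

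For this $\ab$, the left side of \eqref{eq:gap} equals $\ab^\top\ub(\zb)$, a sum of nonpositive terms. On the right side, the squared norm and $q(\ab)-q_\db(\ab)$ are nonnegative. Therefore all these terms vanish, which is the claim.
\end{proof}

We call $(\zb,\ab)$ as in Lemma~\ref{lem:dual} a \emph{solution pair} for $T$.

\section{Optimality Theory}\label{sec:opt}

This section settles existence, proves the global bound for P-stationary points, and shows that the bound cannot be improved.

\subsection{Existence of a Minimizer}

Define $F(T):=h(T)+C(m-|T|)$ and $T(\zb):=\{i:u_i(\zb)\le0\}$. For every point $\zb$ and every minimizer $\zb_T$ of \eqref{eq:hard},
\begin{equation}\label{eq:F}
F(T(\zb))\le J(\zb),\qquad J(\zb_T)\le F(T).
\end{equation}
This gives existence without positive definiteness or a bound on the intercept. For the linear kernel, existence is already in \citet{zhang2026b}.

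\begin{proposition}\label{prop:exist}
Problem \eqref{eq:problem} has a global minimizer. If $\zb$ is one, then $T(\zb)$ minimizes $F$, and $\zb$ solves \eqref{eq:hard} for $T=T(\zb)$.
\end{proposition}

\begin{proof}
By \eqref{eq:F}, $\Jopt=\min_TF(T)$, and $\zb_T$ attains this value for a minimizing $T$. At a global minimizer, the first inequality in \eqref{eq:F} must be an equality.
\end{proof}

\subsection{Characterization of Global and Local Minimizers}

The $L_{0/1}$ proximal operator $\prox_{\gamma C\|(\cdot)_+\|_0}$ replaces each component lying in $(0,\sqrt{2\gamma C}\,]$ by zero and keeps the others \citep{wang2022}.

\begin{definition}[P-stationary point]\label{def:P}
A point $\zb$, with $\ub=\ub(\zb)$, is \emph{P-stationary with parameter $\gamma>0$} if some $\ab\in\Rbb^m$ satisfies \eqref{eq:kkt} and $\prox_{\gamma C\|(\cdot)_+\|_0}(\ub+\gamma\ab)=\ub$. The last equation says that for every $i$,
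\begin{equation}\label{eq:prox}
a_iu_i=0,\qquad 0\le a_i\le\sqrt{2C/\gamma},\qquad u_i\notin(0,\sqrt{2\gamma C}\,].
\end{equation}
\end{definition}

This is the definition of \citet[Section~4]{zhu2023}, whose multipliers are $\boldsymbol\lambda=-\ab$, $\alpha=q(\ab)$ and $\theta_\ell=q(\ab)-q_{\eb_\ell}(\ab)$. Their equation $\wb=D_\yb\ab$ follows from \eqref{eq:kkt} when $\Kcal(\db)$ is invertible. In general, $\wb$ can be replaced by $D_\yb\ab$ without changing $\gb$ or $R$.

The global bound will be given by the function
\begin{equation}\label{eq:Gamma}
\Gamma(\eta):=\frac{1+\eta}{\varphi(\eta)},\qquad
\varphi(\eta):=\min_{0<t\le1}\Big\{t^2+\frac1\eta\Big(\frac1t-1\Big)^2\Big\},\qquad \eta>0 .
\end{equation}
It is continuous because $\varphi$ is concave in $1/\eta$, and it satisfies
\begin{equation}\label{eq:Gamma-est}
1+\eta\le\Gamma(\eta)\le(1+\eta)(1+\sqrt\eta),\qquad
\Gamma(\eta)\sim\tfrac12\eta^{3/2}\quad\text{as}\ \eta\to\infty .
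\end{equation}
Indeed, $\varphi\le1$. At the minimizing $t$ we have $t\le\sqrt\varphi$, and the inequality of arithmetic and geometric means gives $\sqrt\eta\,\varphi\ge2(1-t)\ge2(1-\sqrt\varphi)\ge1-\varphi$. For $\eta\ge1$, the choice $t=\eta^{-1/4}$ gives $\sqrt\eta\,\varphi\le2$. These inequalities imply \eqref{eq:Gamma-est}.

\begin{theorem}\label{thm:main}
Let $K_1,\dots,K_L$ be positive semidefinite.
\begin{enumerate}[label=(\arabic*)]
\item A global minimizer of \eqref{eq:problem} is P-stationary for all sufficiently small $\gamma>0$, and for every $\gamma$ with $0<\gamma<C_2$.
\item A P-stationary point $\zb^*$ with parameter $\gamma$ is a local minimizer. If $J(\zb^*)<Cm_0$, then in addition
\begin{equation}\label{eq:main}
J(\zb^*)\le\Gamma(\eta)\,\Jopt,\qquad\text{where}\quad
\eta:=\frac{\Lambda}{\delta\gamma},\quad \delta:=1-\frac{J(\zb^*)}{Cm_0}.
\end{equation}
\end{enumerate}
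\end{theorem}

The first assertion comes from an exchange argument, in the spirit of the coordinatewise optimality conditions of \citet{beck2013}. We isolate it because the algorithm uses it too.

\begin{lemma}\label{lem:exchange}
Let $(\zb,\ab)$ be a solution pair for $T$. Then \eqref{eq:prox} holds for all sufficiently small $\gamma$. If $0<\gamma<C_2$ and \eqref{eq:prox} fails at the index $i$, then the symmetric difference $T\triangle\{i\}$ satisfies
\[
F(T\triangle\{i\})\le F(T)-(1-\gamma/C_2)\,C .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dual}, \eqref{eq:prox} can fail only through $0<u_i\le\sqrt{2\gamma C}$ or $a_i>\sqrt{2C/\gamma}$. Neither happens for small $\gamma$.

Let $\vb$ minimize $\vb^\top\Kcal(\db)\vb$ subject to $\oneb^\top\vb=0$ and $v_i=1$, and let $\nu\ge C_2$ be the minimum. The Lagrange condition reads $\Kcal(\db)\vb+\beta\oneb=\nu\eb_i$ for some $\beta$, where the coefficient of $\eb_i$ is identified by multiplying with $\vb^\top$. For $s\in\Rbb$, put $\zb_s:=(\wb+sy_i\vb/\nu,\ \db,\ b+sy_i\beta/\nu)$. By \eqref{eq:kkt}, $\wb^\top\Kcal(\db)\vb=\nu y_ia_i$, so
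\[
\ub(\zb_s)=\ub-s\eb_i,\qquad R(\zb_s)=h(T)+sa_i+\frac{s^2}{2\nu}.
\]

\emph{Case 1}: $0<u_i\le\sqrt{2\gamma C}$. Then $i\notin T$ and $a_i=0$. Taking $s=u_i$ gives $h(T\cup\{i\})\le h(T)+\gamma C/C_2$, as required.

\emph{Case 2}: $a_i>\sqrt{2C/\gamma}$. Then $i\in T$. Taking $s=-\nu a_i$ gives $h(T\setminus\{i\})\le h(T)-CC_2/\gamma$. So $F$ drops by at least $(C_2/\gamma-1)C\ge(1-\gamma/C_2)C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:exist} and Lemma~\ref{lem:dual}, a global minimizer belongs to a solution pair for a set that minimizes $F$. Lemma~\ref{lem:exchange} then gives (1).

For (2), let $\ab$ be the multiplier of $\zb^*$, and write $R^*=R(\zb^*)$, $\ub^*=\ub(\zb^*)$ and $k^*=\|\ub^*_+\|_0$. From \eqref{eq:kkt} and \eqref{eq:prox},
\begin{equation}\label{eq:mass}
q(\ab)=R^*,\qquad \oneb^\top\ab=\ab^\top(\oneb-\ub^*)=2R^* .
\end{equation}

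Local optimality follows by the argument of \citet{wang2022} and \citet{zhu2023}. For $\zb$ near $\zb^*$, all violators of $\zb^*$ remain violators and $R(\zb)>R^*-C$. If $\zb$ has an additional violator, then $J(\zb)>J(\zb^*)$. Otherwise $\ab^\top\ub(\zb)\le0$, and \eqref{eq:gap} and \eqref{eq:mass} give $R(\zb)\ge R^*$.

Now suppose $J(\zb^*)<Cm_0$. Let $R$, $\ub$ and $k=\|\ub_+\|_0$ belong to a global minimizer. Both $k$ and $k^*$ are at most $J(\zb^*)/C=(1-\delta)m_0$, so Lemma~\ref{lem:basic}(c) applies to both points. We use the two thresholds in \eqref{eq:prox} in turn.

\emph{Step 1: the threshold on $\ub^*$ bounds the loss.} Every violator of $\zb^*$ has $u_i^*>\sqrt{2\gamma C}$. Hence $2\gamma Ck^*\le\|\ub_+^*\|^2\le2\Lambda R^*/\delta$, that is, $Ck^*\le\eta R^*$. Therefore
\begin{equation}\label{eq:step1}
J(\zb^*)\le(1+\eta)R^* ,
\end{equation}
and $R^*>0$ by \eqref{eq:positive}.

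\emph{Step 2: the threshold on $\ab$ bounds the regularizer.} Since $0\le a_i\le\sqrt{2C/\gamma}$,
\[
\ab^\top\ub\le\sqrt{2C/\gamma}\,\sqrt k\,\|\ub_+\|\le2\sqrt{\eta R\,Ck}.
\]
Together with \eqref{eq:mass} and \eqref{eq:cs}, this gives
\[
2R^*=\ab^\top(\oneb-\ub)+\ab^\top\ub\le2\sqrt R\,\big(\sqrt{R^*}+\sqrt{\eta Ck}\big).
\]
So $t:=\sqrt{R/R^*}$ is positive and $\eta Ck\ge(1/t-1)_+^2R^*$. It follows that
\[
\Jopt=R+Ck\ge\Big[t^2+\frac1\eta\Big(\frac1t-1\Big)_+^2\Big]R^*\ge\varphi(\eta)R^*,
\]
where for $t>1$ we have used $\varphi(\eta)\le1$. Combining this with \eqref{eq:step1} proves \eqref{eq:main}.
\end{proof}

\begin{remark}
The number $J(\zb^*)/\Gamma(\eta)$ is a lower bound on $\Jopt$ which can be computed from the stationary point and the data. It applies whichever algorithm produced the point, and $\gamma$ need not be smaller than $C_1$ or $C_2$. For a P-stationary point delivered by the ADMM of \citet{zhu2023}, $\gamma$ is the reciprocal of the penalty parameter $\rho_1$.
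\end{remark}

\begin{remark}
The condition $J(\zb^*)<Cm_0$ is needed for any bound in terms of $\Lambda/\gamma$. Take $L=1$, $K_1=I$, $\wb=\ab=\zerob$, and an intercept of large modulus with the sign of the majority label. This point is P-stationary for any prescribed $\gamma$ and has $J=Cm_0$. On the other hand, $\wb=\yb$, $b=0$ gives $\Jopt\le m/2$ for every $C$.

Likewise, $C_2$ cannot be multiplied by a constant larger than one in assertion (1). For $m=2$, $L=1$, $K_1=I$ and $C=1$, the global minimizer $\wb=\yb$, $b=0$ is P-stationary exactly when $\gamma\le2=C_2$. Here $C_1=1$.
\end{remark}

\subsection{Sharpness of the Global Bound}

The next theorem shows that $\Gamma$ is the exact worst case. It also shows that the asymptotic value $\frac12\eta^{3/2}$ is reached within the range $\gamma<C_1$ of \citet{zhu2023}.

\begin{theorem}\label{thm:sharp}
Let $\eta$ be defined as in \eqref{eq:main}.
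\begin{enumerate}[label=(\arabic*)]
\item For every $\eta_0>0$ there is a sequence of problems with two positive definite kernel matrices, and of P-stationary points $\zb^*$, such that $\eta\to\eta_0$ and $J(\zb^*)/\Jopt\to\Gamma(\eta_0)$.
\item There is a sequence of problems with one positive definite kernel matrix, and of P-stationary points $\zb^*$ with $\gamma<C_1$, such that $\eta\to\infty$ and $J(\zb^*)/\Jopt\sim\frac12\eta^{3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, only lower bounds on $J(\zb^*)/\Jopt$ are needed. Let $N\to\infty$ be an integer, $\gamma=1$ and $C=N^4/2$, so that both thresholds in \eqref{eq:prox} equal $N^2$. The samples form three groups $A$, $O$, $B$, each with equally many labels $+1$ and $-1$. A triple of numbers denotes the vector taking these values on $A$, $O$, $B$. Such a vector $\vb$ satisfies $\yb^\top\vb=0$, that is, $PD_\yb\vb=D_\yb\vb$.

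We specify the matrices $Q_\ell=D_\yb K_\ell D_\yb$. Any $K\succeq0$ is a kernel matrix, namely that of $\kappa(\xb,\xb')=\xb^\top K\xb'$ at the points $\xb_i=\eb_i$. We shall use the following observation. If $Q_\ell\succ0$ and $Q_\ell\succeq\vb\vb^\top/(2r)$, then $\vb^\top Q_\ell^{-1}\vb\le2r$, so the point $(D_\yb Q_\ell^{-1}\vb,\eb_\ell,0)$ shows that
\begin{equation}\label{eq:competitor}
\Jopt\le r+C\|(\oneb-\vb)_+\|_0 .
\end{equation}

\emph{Assertion (1).} Let $t$ attain $\varphi(\eta_0)$. Then $t<1$, because the function minimized in \eqref{eq:Gamma} has a positive derivative at $1$. Put
\[
|A|=2N^4,\qquad |O|=k:=2\big\lceil N(1/t-1)^2/\eta_0^2\big\rceil,\qquad |B|=2N,\qquad R^*:=N^5/\eta_0 .
\]
Thus $C|B|=\eta_0R^*$ and $Ck/R^*\to(1/t-1)^2/\eta_0$. Define
\[
\ab=(\alpha,N^2,0),\qquad \rb=(1,1,-N^2),\qquad \vb=(1,1-U,1),\qquad U:=\frac{2(1-t)R^*}{kN^2},
\]
where $\alpha$ is determined by $\oneb^\top\ab=2R^*$. Then $\alpha\sim N/\eta_0$, so $0<\alpha\le N^2$ for large $N$. Also $\ab^\top\rb=2R^*$ and $\ab^\top\vb=2tR^*$. With $\Pi$ the orthogonal projector onto $\ab^\perp$, let
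\[
Q_1=\frac{\rb\rb^\top}{2R^*}+\frac\Pi N,\qquad Q_2=\frac{\vb\vb^\top}{2t^2R^*}+\frac\Pi N .
\]
Both matrices are positive definite, $Q_1\ab=\rb$, and $\ab^\top Q_1\ab=\ab^\top Q_2\ab=2R^*$. Hence $\zb^*=(D_\yb\ab,\eb_1,0)$ is P-stationary, with $\ub(\zb^*)=(0,0,1+N^2)$ and $J(\zb^*)=(1+\eta_0)R^*$.

Since $U$ is of order $N^2$,
\[
\frac{\|\rb\|^2}{2R^*}\to\eta_0,\qquad
\frac{\|\vb\|^2}{2t^2R^*}\sim\frac{kU^2}{2t^2R^*}=\Big(\frac1t-1\Big)^2\frac{R^*}{Ck}\to\eta_0 .
\]
So $\Lambda\to\eta_0$. Moreover $Cm_0\ge N^8/2$, whence $\delta\to1$ and $\eta\to\eta_0$. Finally, \eqref{eq:competitor} gives $\Jopt\le t^2R^*+Ck\sim\varphi(\eta_0)R^*$.

\emph{Assertion (2).} Put $|A|=2N^7$, $|O|=2$, $|B|=2N^6$, and
\[
\ab=(1/N,N^2,0),\qquad \vb=(1,-N^4,1),\qquad \rb=(1,1,-N^2)-2\ab .
\]
Direct computation gives
\[
\ab^\top\vb=0,\quad \ab^\top\rb\sim2N^6,\quad \|\vb\|^2\sim2N^8,\quad \|\rb\|^2\sim2N^{10},\quad \vb^\top\rb=O(N^8).
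\]
Let $Q_1=2I+\vb\vb^\top/(2N^4)+\rb\rb^\top/(\ab^\top\rb)$. Then $C_1=2>\gamma$ and $Q_1\ab=(1,1,-N^2)$. Hence $\zb^*=(D_\yb\ab,1,0)$ is P-stationary, with $J(\zb^*)=N^{10}+N^6+N^2$.

Each rank-one term of $Q_1$ has norm $\sim N^4$, and the cosine of the angle between $\vb$ and $\rb$ tends to zero. So $\Lambda\sim N^4$. Since $Cm_0\ge N^{11}/2$, we get $\delta\to1$ and $\eta\sim N^4$. By \eqref{eq:competitor}, $\Jopt\le N^4+2C=2N^4$, and therefore $J(\zb^*)/\Jopt\ge N^6/2\sim\frac12\eta^{3/2}$.
\end{proof}

\begin{remark}
We have $\Gamma(\eta)>1$ for every $\eta>0$. So with two kernels, no condition of the form $\gamma\ge c\Lambda$ makes P-stationarity sufficient for exact global optimality, even when $\delta$ is close to one. This differs from the strongly convex case of \citet{zhou2021}.
\end{remark}

\section{Algorithm Design}\label{sec:alg}

Section~\ref{sec:opt} describes the worst P-stationary points. We now compute a good one. The algorithm builds a starting point from a semidefinite program (SDP) and then updates a working set $T$ as in Lemma~\ref{lem:exchange}.

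The starting point is a classifier plus Gaussian noise with an optimized covariance. Gaussian rounding of SDPs goes back to \citet{goemans1995}, and similar quadratic-over-linear terms occur in the relaxation of \citet{cepeda2024}. Our program, unlike a relaxation, is a convex \emph{upper} bound on the expected value of $J$. It rests on the following inequality, which is an equality at $x=V=1$.

\begin{lemma}\label{lem:gauss}
For all $x\in\Rbb$ and $V>0$,
\[
\Phi\Big(\sqrt{\frac\pi2}\,\frac{x-1}{\sqrt V}\Big)\le\frac14\Big(V+\frac{x_+^2}{V}\Big).
\]
\end{lemma}

\begin{proof}
With $c=V^{-1/2}$ and $\zeta=c(1-x)$, the claim reads
\begin{equation}\label{eq:gauss}
4\Phi(-\sqrt{\pi/2}\,\zeta)\le c^{-2}+(c-\zeta)_+^2 .
\end{equation}
If $\zeta\le0$, the left side is at most $2-2\zeta$, because $\Phi'\le1/\sqrt{2\pi}$. The right side is at least $(3-2c)+(2(c-\zeta)-1)=2-2\zeta$.

If $\zeta>0$, write $\zeta=\zeta(s):=e^s-e^{-3s}$ with $s>0$. The right side of \eqref{eq:gauss} is convex in $c$ and stationary at $c=e^s$. So it suffices to show that
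\[
D(s):=e^{-2s}+e^{-6s}-4\Phi(-\sqrt{\pi/2}\,\zeta(s))\ge0 .
\]
We have $D(0)=0$, $D(s)\to0$ as $s\to\infty$, and $D'=2\zeta'\,(e^{-\pi\zeta^2/4}-e^{-3s})$. Thus $D'$ has the sign of $12/\pi-\zeta^2/s$. The function $\zeta^2/s$ increases from $0$ to $\infty$, since $\zeta=(e^s+e^{-3s})\tanh(2s)<2s\zeta'$. Hence $D$ first increases and then decreases, and so it is nonnegative.
\end{proof}

Fix $\eps\le1/4$ with $1/\eps$ a positive integer. Put $p:=\eps^{-4}$ and $\vartheta:=1-2\eps$. Let $\Delta_p$ be the set of vectors in $\Delta$ whose entries are multiples of $1/p$; it has at most $L^p$ elements. For each $\db'\in\Delta_p$, set $G:=P\Kcal(\db')P$ and consider
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{\zb,\ X\succeq0,\ \sbf\ge\zerob}\quad
&\Psi:=\frac2{\eps^2}\Big[R(\zb)+\frac12\tr(GX)\Big]
+C\sum_i\Big[\frac{s_i}\eps+\frac1{4\vartheta}\Big(V_i+\frac{(u_i(\zb)-s_i)_+^2}{V_i}\Big)\Big]\\
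\text{s.t.}\qquad &V_i=(GXG)_{ii},\quad i\in\Nbb_m .
\end{aligned}
\end{equation}
Here $0/0=0$ and $x/0=\infty$ for $x>0$. By \eqref{eq:lmi}, this is an SDP of polynomial size.

A feasible triple is rounded as follows. Draw $\xib\sim\mathcal N(\zerob,\frac{2\vartheta}\pi X)$, and let $\zb'=(P\xib,\db',b')$, with $b'$ chosen so that $\gb(\zb')=G\xib$. By \eqref{eq:sum}, there is a point $\hat\zb$ with
\begin{equation}\label{eq:round}
\gb(\hat\zb)=\frac{\gb(\zb)+G\xib}{\eps},\qquad R(\hat\zb)\le\frac2{\eps^2}\Big[R(\zb)+\frac12\xib^\top G\xib\Big].
\end{equation}
Its kernel weights are $(\db+\db')/2$, and its coefficients are found from a linear system. The whole procedure is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Gaussian rounding and working-set descent for the MKL-$L_{0/1}$-SVM}\label{alg:main}
\begin{algorithmic}[1]
\Require $\yb$, $\{K_\ell\}$, $C$, $\eps$, and, if $C_2>0$, a parameter $\gamma\in(0,C_2)$.
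\State For each $\db'\in\Delta_p$, solve \eqref{eq:sdp} up to the additive error $\min\{C,1/\Lambda\}$.
\State Round the solution with the smallest $\Psi$ by \eqref{eq:round}.
\State Let $\zb^0$ be the better of $\hat\zb$ and the best constant classifier.
\State Set $T=T(\zb^0)$ and compute a solution pair $(\zb,\ab)$ for $T$.
\While{$C_2>0$ and \eqref{eq:prox} fails at some index $i$}
\State Replace $T$ by $T\triangle\{i\}$ and compute a solution pair $(\zb,\ab)$ for $T$.
\EndWhile
\State \Return $\zb^*=\zb$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $K_1,\dots,K_L$ be positive semidefinite.
\begin{enumerate}[label=(\arabic*)]
\item If $C_2>0$, Algorithm~\ref{alg:main} stops after at most $m_0/(1-\gamma/C_2)$ passes through the loop, and $\zb^*$ is P-stationary with the prescribed $\gamma$. For $\gamma\le C_1$ there are at most $mm_0$ passes. If $C_2=0$, then $\zb^*$ is P-stationary for all sufficiently small $\gamma$.
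\item In both cases,
\[
\Ebb J(\zb^*)\le\Big[(1+8\eps)\sqrt{\frac{C\Lambda}8}+\eps^{-4}+1\Big]\Jopt .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Initially $F(T)\le J(\zb^0)\le Cm_0$, and $F$ is nonnegative. So (1) follows from Lemma~\ref{lem:exchange} and \eqref{eq:C2}. By \eqref{eq:F}, we also have $J(\zb^*)\le J(\zb^0)=\min\{J(\hat\zb),Cm_0\}$. We prove (2) in three steps.

\emph{Step 1: $\Ebb J(\hat\zb)\le\Psi$ for every feasible triple.} We may assume $\Psi<\infty$. Since $2\vartheta/\pi\le1$, the first term of $\Psi$ bounds $\Ebb R(\hat\zb)$. Write $u_i=u_i(\zb)$ and $Z_i:=y_i(G\xib)_i\sim\mathcal N(0,2\vartheta V_i/\pi)$. Sample $i$ is a violator of $\hat\zb$ exactly when $Z_i<u_i-1+\eps$.

If $s_i>\eps$, the probability of this event is at most $1<s_i/\eps$. If $s_i\le\eps$, the event implies $Z_i<u_i-s_i-\vartheta$. When $V_i=0$, this is impossible, because $\Psi<\infty$ forces $u_i\le s_i$. When $V_i>0$, Lemma~\ref{lem:gauss} with $x=(u_i-s_i)/\vartheta$ and $V=V_i/\vartheta$ bounds the probability by $\frac1{4\vartheta}(V_i+(u_i-s_i)_+^2/V_i)$. Summing over $i$ completes the step.

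\emph{Step 2: a good vector $\db'$.} Let $\zb=(\wb,\db,b)$ be a global minimizer, with the associated $\gb$, $\ub$, $R$, and with $k$ violators. If $m_0<(p+1)k$, then $Cm_0\le(p+1)\Jopt$ and (2) holds. So assume $m_0-k\ge pk$.

By Theorem~\ref{thm:main}(1) and \eqref{eq:kkt}, we may take $\wb=D_\yb\ab$. Then $P\wb=\wb$, and $q_\db(\ab)=q(\ab)$ shows that $\wb^\top K_\ell\wb=2R$ whenever $d_\ell>0$. For these $\ell$, Lemma~\ref{lem:basic}(a) gives $\|PK_\ell\wb\|^2\le2\Lambda R$.

We use Maurey's sampling argument \citep{pisier1981}. Draw $p$ independent indices from the distribution $\db$, and let $\db'\in\Delta_p$ be their empirical distribution. The vector $\fb:=G\wb$ is an average of $p$ independent vectors $PK_\ell\wb$ with mean $P\gb$. Thus $\Ebb\|\fb-P\gb\|^2\le2\Lambda R/p$, and some outcome satisfies
\begin{equation}\label{eq:maurey}
\|\fb-P\gb\|^2\le2\Lambda R/p,\qquad \wb^\top G\wb=2R,\qquad \|\fb\|^2\le2\Lambda R .
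\end{equation}

\emph{Step 3: a good feasible triple.} Take $\zb$ and $\db'$ from Step~2, and put
\[
\omega:=\max\{1,\sqrt{2C\Lambda}\},\qquad X:=\wb\wb^\top/\omega,\qquad s_i:=(u_i-|f_i|)_+ .
\]
By \eqref{eq:maurey}, the first term of $\Psi$ is at most $4R/\eps^2$. Next, $V_i=f_i^2/\omega$. The number $(u_i-s_i)_+$ is at most $|f_i|$ for a violator and zero otherwise. Hence
\[
C\sum_i\Big(V_i+\frac{(u_i-s_i)_+^2}{V_i}\Big)\le\frac{2C\Lambda R}\omega+\omega Ck\le\omega\Jopt .
\]
Finally, $s_i$ vanishes except at the violators, and $s_i\le1+|\bar g|+|(P\gb-\fb)_i|$. Lemma~\ref{lem:basic}(b) with $m_0-k\ge pk$, and \eqref{eq:maurey}, give
\[
C\sum_is_i\le Ck(1+|\bar g|)+C\sqrt k\,\|P\gb-\fb\|\le2C\sqrt{\frac{2\Lambda Rk}p}
\le2\omega\eps^2\sqrt{R\,Ck}\le\omega\eps^2\Jopt .
\]
Since $1/\vartheta\le1+4\eps$, we obtain
\[
\Psi\le\Big[\frac4{\eps^2}+(1+8\eps)\frac\omega4\Big]\Jopt
\le\Big[(1+8\eps)\sqrt{\frac{C\Lambda}8}+\frac4{\eps^2}+\frac34\Big]\Jopt .
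\]
By \eqref{eq:positive}, the error allowed in line~1 adds at most $\Jopt$. As $4\eps^{-2}+\frac74\le\eps^{-4}+1$, Step~1 finishes the proof.
\end{proof}

\begin{remark}
For fixed $\eps$, the algorithm solves at most $L^p$ SDPs, which is polynomial in $L$ with an exponent independent of $C$ and $\Lambda$. The ratio in (2) is attained already by $\zb^0$, which needs only approximate SDP solutions and one Gaussian sample. Exact stationarity presupposes exact solutions of \eqref{eq:hard}. For $L=1$ these are convex quadratic programs, solvable exactly in polynomial time. For $L>1$ we count each of them as one call to a convex solver.
\end{remark}

\begin{remark}\label{rem:hinge}
A cheaper, deterministic starting point has the same order of accuracy. Minimize $R+\frac C2\|\ub_+\|_1$, which is the hinge-loss problem of \citet{rakotomamonjy2008}, and double $(\wb,b)$. Only the samples with $u_i>\frac12$ remain violators. So the new point has $J\le4R+2C\|\ub_+\|_1$, where by minimality the right side may be evaluated at a global minimizer of $J$. If that minimizer has $k\le m_0/2$ violators, Lemma~\ref{lem:basic}(c) gives $\|\ub_+\|_1\le2\sqrt{\Lambda Rk}$, and hence $J\le(4+2\sqrt{C\Lambda})\Jopt$. Otherwise $Cm_0\le2\Jopt$. Using this point in place of $\hat\zb$ therefore yields the ratio $4+2\sqrt{C\Lambda}$.
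\end{remark}

\section{Hardness of Approximation}\label{sec:hard}

This section shows that the term $\sqrt{C\Lambda/8}$ in Theorem~\ref{thm:alg} is optimal, even for one positive definite kernel and even if stationarity is not required.

\begin{theorem}\label{thm:hard}
Fix an integer $\rho\ge8$, and consider the instances of \eqref{eq:problem} with $L=1$, $C=1$ and a rational kernel matrix satisfying $I\preceq K\preceq\rho I$. There are constants $c_1,c_2>0$ with $c_2/c_1>\sqrt{\rho/8}$ such that it is NP-hard to distinguish $\Jopt\le c_1m$ from $\Jopt\ge c_2m$.

Consequently, no polynomial-time algorithm finds a point with $J\le\sqrt{\rho/8}\,\Jopt$ on all instances with $C\Lambda\le\rho$, unless $\mathrm P=\mathrm{NP}$. No randomized one does so in expectation, unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

We use two published results. An instance of \emph{Smooth Label Cover} consists of a regular graph $(\Vcal,\Ecal)$ and a map $\pi_{ev}:\Nbb_n\to\Nbb_{n'}$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $(j_v)_{v\in\Vcal}$ satisfies $e=\{v,v'\}$ if $\pi_{ev}(j_v)=\pi_{ev'}(j_{v'})$.

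\begin{theorem}[{\citealp{guruswami2016}; see \citealp[Theorem~2.1]{briet2014}}]\label{thm:slc}
For every $\zeta>0$ there is an integer $\tau$ such that for every $\sigma>0$ there are $n,n'$ with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from those in which every labeling satisfies less than a fraction $\zeta$ of them (NO). This holds for instances such that:
\begin{enumerate}[label=(\alph*)]
\item for each $v$ and $j\ne j'$, at most a fraction $\sigma$ of the edges $e$ at $v$ have $\pi_{ev}(j)=\pi_{ev}(j')$;
\item every fiber of every $\pi_{ev}$ has at most $\tau$ elements;
\item any set of $\beta|\Vcal|$ vertices, $\beta>0$, spans at least $\frac12\beta^2|\Ecal|$ edges.
\end{enumerate}
\end{theorem}

The second result is the mean central limit theorem of \citet{goldstein2010}, stated in its equivalent form for Lipschitz functions. Let $Y=\sum_jY_j$ be a sum of independent centered variables with finite third moments and $\Ebb Y^2>0$, and let $Z\sim\mathcal N(0,\Ebb Y^2)$. Then every Lipschitz function $\psi$ satisfies
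\begin{equation}\label{eq:clt}
|\Ebb\psi(Y)-\Ebb\psi(Z)|\le\mathrm{Lip}(\psi)\,\frac{\sum_j\Ebb|Y_j|^3}{\Ebb Y^2}.
\end{equation}

The subspace \eqref{eq:fold} and the decoding step below are taken from \citet{guruswami2016} and \citet{briet2014}. Combining matched moments with a central limit theorem to defeat halfspaces is an idea of \citet{feldman2012}. What is specific here is the kernel and the two-point distribution, which are tuned to meet the constant of Theorem~\ref{thm:alg}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Parameters.} Let $M:=\lceil\sqrt{2\rho}\,\rceil$. Since $M-1<\sqrt{2\rho}\le M$,
\[
c_1:=\frac{M-1}{2\rho}+\frac1M<\sqrt{\frac2\rho},\qquad\text{that is,}\qquad \sqrt{\frac\rho8}\,c_1<\frac12 .
\]
Choose a rational $\beta\in(0,\frac1{4M})$ so small that $c_2:=(1-2\beta)(\frac12-2M\beta)>\sqrt{\rho/8}\,c_1$. Put $B:=16\rho/\beta^3$ and $\zeta:=\beta^2/(4B^2)$. Take $\tau$ from Theorem~\ref{thm:slc}, and then $\sigma:=\beta^2/(4B^2\tau^4)$. All these numbers, and hence $n$, depend only on $\rho$.

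\emph{Construction.} For $\omega\in\Nbb_M^n$, let $\chi_j(\omega)=1-M$ if $\omega_j=1$, and $\chi_j(\omega)=1$ otherwise. For uniform $\omega$, the $\chi_j$ are independent, with mean $0$ and variance $M-1$. Let $\mathcal H$ be the space of families $\cb=(\cb_v)_{v\in\Vcal}$ in $\Rbb^n$ such that
\begin{equation}\label{eq:fold}
\sum_{j\in\pi_{ev}^{-1}(r)}c_{v,j}=\sum_{j\in\pi_{ev'}^{-1}(r)}c_{v',j}
\qquad\text{for all}\ e=\{v,v'\}\in\Ecal,\ r\in\Nbb_{n'} .
\end{equation}
There is one sample for each $(y,v,\omega)\in\{\pm1\}\times\Vcal\times\Nbb_M^n$, with label $y$. For $\cb\in\mathcal H$, define $Y_v(\omega):=\sum_jc_{v,j}\chi_j(\omega)$, and let $\fb_\cb\in\Rbb^m$ have the entries $yY_v(\omega)$. With $\Ebb_v$ the average over the vertices,
\[
\|\fb_\cb\|^2=m(M-1)\,\Ebb_v\|\cb_v\|^2 .
\]
Let $\Pi$ be the orthogonal projector onto $\{\fb_\cb:\cb\in\mathcal H\}$, and put $K:=I+(\rho-1)\Pi$. This matrix is rational and computable in polynomial time.

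\emph{YES instances.} A satisfying labeling gives an element of $\mathcal H$ with $\cb_v=\eb_{j_v}$. Take $\wb=\fb_\cb/\rho$ and $b=0$. Then $\gb=\fb_\cb$ and $R=m(M-1)/(2\rho)$. The violators are the $m/M$ samples with $\omega_{j_v}=1$. So $\Jopt\le c_1m$.

\emph{NO instances.} We show that every $(\wb,b)$ has $J\ge c_2m$. Since $c_2<\frac12$, we may assume $J\le m/2$. Write $(\rho-1)\Pi\wb=\fb_\cb$. Then
\[
\gb=\wb+\fb_\cb+b\oneb,\qquad R=\frac12\|\wb\|^2+\frac{\|\fb_\cb\|^2}{2(\rho-1)},
\]
and so $\Ebb_v\|\cb_v\|^2\le\rho$. We claim that
\begin{equation}\label{eq:flat}
\|\cb_v\|_\infty<\beta\quad\text{for at least a fraction $1-2\beta$ of the vertices.}
\end{equation}

Suppose not. By Markov's inequality, the set $\Vcal_0$ of vertices with $\|\cb_v\|_\infty\ge\beta$ and $\|\cb_v\|^2\le\rho/\beta$ has at least $\beta|\Vcal|$ elements. For $v\in\Vcal_0$, put
\[
A_v:=\{j:|c_{v,j}|\ge\beta/4\},\qquad A'_v:=\{j:|c_{v,j}|\ge\beta/(4\tau)\},
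\]
so that $1\le|A_v|\le B$ and $|A'_v|\le B\tau^2$. By (a), $\pi_{ev}$ fails to be injective on $A'_v$ for at most a fraction $\sigma B^2\tau^4/2=\beta^2/8$ of the edges at $v$. By (c), at least $\frac14\beta^2|\Ecal|$ edges $e=\{v,v'\}$ therefore lie inside $\Vcal_0$ and have both maps injective on the respective sets.

For such an edge, choose $j$ with $|c_{v,j}|\ge\beta$, and let $r=\pi_{ev}(j)$. By (b), on either side of \eqref{eq:fold} the indices outside $A'_v$, respectively $A'_{v'}$, contribute at most $\beta/4$ in modulus. By injectivity, at most one other index occurs on each side. So the left side has modulus at least $3\beta/4$, and the right side contains an index $j'$ with $|c_{v',j'}|\ge\beta/2$. Now label each $v\in\Vcal_0$ independently and uniformly from $A_v$. Each of these edges is satisfied with probability at least $B^{-2}$. Hence some labeling satisfies a fraction $\zeta$ of all edges, a contradiction. This proves \eqref{eq:flat}.

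Define $\psi(s):=\min\{1,\frac12(1-s)_+^2\}$. A sample $i=(y,v,\omega)$ that is not a violator has $yw_i\ge1-Y_v(\omega)-yb$. So $\frac12w_i^2+H(u_i)\ge\psi(Y_v(\omega)+yb)$ for every sample, and
\[
\frac Jm\ge\Ebb_v\,\tfrac12\Ebb_\omega\big[\psi(Y_v+b)+\psi(Y_v-b)\big].
\]
The function $\psi$ is nonnegative and $2$-Lipschitz. Also $\psi(s)+\psi(-s)\ge1$: if neither term equals $1$, then $|s|<1$ and the sum is $1+s^2$.

Let $v$ satisfy $\|\cb_v\|_\infty<\beta$, and let $Z$ be centered normal with the variance of $Y_v$. Since $|c_{v,j}\chi_j|\le M\beta$, the fraction in \eqref{eq:clt} is at most $M\beta$. (If $\cb_v=\zerob$, then $Y_v=Z=0$.) By the symmetry of $Z$,
\[
\tfrac12\Ebb\big[\psi(Y_v+b)+\psi(Y_v-b)\big]
\ge\tfrac12\Ebb\big[\psi(Z+b)+\psi(-Z-b)\big]-2M\beta\ge\tfrac12-2M\beta .
\]
With \eqref{eq:flat}, this gives $J\ge c_2m$.

\emph{Consequences.} The instances have $C\Lambda\le\rho$. An algorithm with ratio $\sqrt{\rho/8}$ returns $J<c_2m$ exactly on the YES instances. If the ratio holds in expectation, this happens on a YES instance with probability at least $1-\sqrt{\rho/8}\,c_1/c_2>0$, by Markov's inequality, and never on a NO instance.
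\end{proof}

\section{Conclusion}\label{sec:concl}

We have turned the local optimality of P-stationary points of the MKL-$L_{0/1}$-SVM into a global bound, and have identified its exact worst-case value $\Gamma(\eta)$. We have also shown that the best ratio attainable in polynomial time is asymptotically $\sqrt{C\Lambda/8}$, unless $\mathrm{NP}=\mathrm{RP}$, and that finitely many convex programs reach it at a P-stationary point.

These are worst-case results, and no experiments are reported. The semidefinite start serves to locate the threshold, while the start in Remark~\ref{rem:hinge} is the natural candidate for implementation. Two questions remain open: the exact analogue of $\Gamma$ for a single kernel and finite $\eta$, and whether the constant $1/\sqrt8$ can be reached without enumerating kernel weights.

\end{document}
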